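# Calibrating the Hamming Prior in Shuffled Data Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ben-David and Slawski regularize shuffled data problems with a Hamming prior on the unknown permutation, and they estimate the model parameter by maximizing the integrated likelihood. We ask for which values of the concentration parameter $\gamma$ this estimator is consistent. Suppose that $k$ of $n$ pairs are mismatched, with $k/n\to\alpha\in(0,1)$. For linear regression, consistency at every parameter value holds if and only if $\gamma=\log(n-k)+o(1)$. Otherwise, as long as $e^\gamma$ is at least of order $n$, weak signals are rescaled by $(n-k)/\min\{e^\gamma,n\}$. In particular, $\gamma=\log n$ attenuates them as much as ignoring the mismatches does. In the same range, for general models and any signal strength, the same condition decides whether re-pairing from the posterior restores the joint distribution. The right value can be learned from the data. Joint maximization over $\gamma$ and the model parameter yields an asymptotically normal and efficient estimator. At high signal-to-noise ratio it estimates the length of the regression vector with the variance of correctly paired data, whereas the mixture pseudo-likelihood loses a factor $1/(1-\alpha)$.

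## 1 Introduction

When two files are merged without reliable identifiers, some of the resulting pairs $(\mathbf x_i,\mathbf y_i)$ belong to different units. A direct model for this is an unknown permutation $\pi^*$ such that $(\mathbf x_{\pi^*(i)},\mathbf y_i)$ are the correct pairs. Fitting $\pi^*$ without restriction leads to overfitting. Wang, Ben-David and Slawski [1] therefore introduce exponential family priors on permutations. Their leading example is the Hamming prior $p(\pi)\propto\exp(-\gamma\, d_{\mathsf H}(\pi,\mathsf{id}))$. They integrate $\pi$ out and maximize over the model parameter by Monte Carlo EM. Their theory concerns the MAP estimator of $\pi^*$ and the mass that the prior gives to Hamming balls, and it leads them to take $\gamma$ proportional to $\log n$. The estimator that the EM algorithm targets is not analyzed there.

For a constant fraction of mismatches, the closest available theory replaces the likelihood by a product of two-component mixtures. Slawski, Diao and Ben-David [2] state asymptotic normality of this pseudo-likelihood estimator, and [3] extends the method to many models. These papers give no efficiency bound. For sparse permutations there are contraction results for fractional posteriors [4] and finite-sample inference procedures [5].

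The exact likelihood is better understood for completely shuffled samples. Bai and Hsing [6] and Jiao, Wu and Xu [7] compute its second moment, and [8] obtains thresholds for detection and estimation in regression. Harchaoui, Liu and Pal [9] expand posterior means of linear statistics under the uniform prior, assuming a square-integrable density ratio and a spectral gap.

This paper determines how $\gamma$ must be chosen. Proposition 1 of [1] shows that at $\gamma=\log(n-k)$ the prior still puts constant mass outside the Hamming ball of radius $k$, which is taken there as a reason to choose a larger value. We show that $\log(n-k)$ is the only consistent choice, up to an additive $o(1)$. We then show that estimating $\gamma$ attains the efficiency bound for unknown $k$. The main tool is a pair of exact identities for the posterior, obtained by exchanging two assignments and by inserting a fixed point into a cycle. They follow the pattern of Stein's exchangeable pairs [10]; see [11] for inference in related models where the permutation is observed.

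**Paper organization.** The setting and the estimators are described in §2. The results are stated and discussed in §3. All proofs are in the appendix.

**Notations.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $z_i=(\mathbf x_i,\mathbf y_i)$ | observed pair | $u_i=(\mathbf x_{\pi(i)},\mathbf y_i)$ | pair formed by $\pi$ |
| $\mathcal D$ | data $(z_i)_{i=1}^n$ | $\mathrm{fix}(\pi)$ | $n-d_{\mathsf H}(\pi,\mathsf{id})$ |
| $P$ | law of a correct pair | $P_0=\mu\otimes\nu$ | product of its marginals |
| $\kappa$ | $dP/dP_0$ | $Pf$ | $\int f\,dP$ |
| $\alpha$ | limiting mismatch rate | $\lambda_*$ | $1-\alpha$ |

**Conventions.** Unless stated otherwise, limits are taken as $n\to\infty$ with the model fixed. "With high probability" means with probability tending to one. Constants $c,C>0$ do not depend on $n$ and may change between lines.

## 2 Approach

### 2.1 Motivating example

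Consider the linear model
$$y_i=\mathbf x_{\pi^*(i)}^\top\beta^*+\sigma_*\epsilon_i,\qquad \mathbf x_i\sim N(0,I_d),\quad \epsilon_i\sim N(0,1),\tag{1}$$
with all $\mathbf x_i$ and $\epsilon_i$ independent. The parameter $\theta=(\beta,\sigma)$ ranges over $\Theta=[-b,b]^d\times[\sigma_-,\sigma_+]$, where $\sigma_->0$, and $\theta^*$ is an interior point.

The data satisfy $n^{-1}\sum_i\mathbf x_iy_i\to\lambda_*\beta^*$. A prior that fixes a fraction $\lambda$ of the indices predicts the value $\lambda\beta$. Matching the two suggests $\widehat\beta\approx(\lambda_*/\lambda)\beta^*$. This heuristic ignores all other features of the data, which might overrule the prior. Theorem 1 shows that for weak signals they do not.

### 2.2 The Hamming prior at scale $\log n$

For $\gamma\ge0$ put
$$\lambda=(e^\gamma-1)/n .$$
Then $e^{\gamma\,\mathrm{fix}(\pi)}=\sum_F(\lambda n)^{|F|}$, where $F$ runs over subsets of the fixed points of $\pi$. Hence the Hamming prior is the marginal of the law
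$$p(F,\pi)=\frac{(\lambda n)^{|F|}}{n!\sum_{f=0}^n(\lambda n)^f/f!},\qquad \pi|_F=\mathsf{id}.\tag{2}$$
The normalizing constant goes back to [12].

Under (2), $|F|$ is Poisson$(\lambda n)$ conditioned to be at most $n$. Given its size, $F$ is uniform, and $\pi$ permutes $S=[n]\setminus F$ uniformly. The prior thus fixes a fraction $\lambda\wedge1$ of the indices, up to fluctuations of order $n^{-1/2}$.

### 2.3 Integration in shuffled data problems

**Setting.** The permutation $\pi^*$ is uniform among those with $d_{\mathsf H}(\pi^*,\mathsf{id})=k$, where $k/n\to\alpha\in(0,1)$. Independently of $\pi^*$, the correct pairs are i.i.d. from $P=P_{\theta^*}$, where $P_\theta$ has density $p(\mathbf x,\mathbf y;\theta)$ with respect to a product measure. We write $\mathbb Q=\mathbb Q_{\theta^*,k}$ for the law of the data.

**Integrated likelihood.** The objective of [1] is
$$L(\theta,\lambda)=\sum_\pi p(\pi)L(\theta|\pi),\qquad L(\theta|\pi)=\prod_{i=1}^np(\mathbf x_{\pi(i)},\mathbf y_i;\theta).$$
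It is the density of the data when the permutation is drawn from the prior. We denote that model by $\mathbb P_{\theta,\lambda}$. Given a sequence $\gamma_n$ with associated $\lambda_n$, we call $\widehat\theta$ an *approximate maximizer* if
$$\log L(\widehat\theta,\lambda_n)\ge\sup_{\theta\in\Theta}\log L(\theta,\lambda_n)-o_P(n).$$

**Learning $\gamma$.** Let $\Lambda\subset(0,1)$ be a compact interval with $\lambda_*$ in its interior. The empirical Bayes estimator $(\widehat\theta_{\rm EB},\widehat\lambda)$ maximizes $L$ over $\Theta\times\Lambda$. Estimating a match rate is familiar from [2] and from Bayesian record linkage [13].

By (2), the prior mean of $\mathrm{fix}(\pi)$ equals $e^\gamma$ up to an exponentially small error when $\lambda\in\Lambda$. Up to that error, the additional M-step in the EM scheme of [1] is
$$e^{\gamma^{(t+1)}}\leftarrow \operatorname{tr}\mathbf E[\Pi\mid\mathcal D,\theta^{(t)},\gamma^{(t)}],$$
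clipped to the permitted range, where $\Pi$ is the matrix of $\pi$.

**Assumptions.** Let $\mu_\theta,\nu_\theta$ be the marginals of $P_\theta$, and put
$$\bar P_{\theta,\lambda}=\lambda P_\theta+(1-\lambda)\,\mu_\theta\otimes\nu_\theta,\qquad \bar P=\bar P_{\theta^*,\lambda_*}.$$

- **(A1)** The variables $\mathbf x$ and $\mathbf y$ take values in closed subsets of Euclidean spaces. The density $\kappa$ is continuous and positive, and $P\neq P_0$.
- **(A2)** $\Theta$ is a compact box with $\theta^*$ in its interior. The densities are positive, continuous in $\theta$, and differentiable in quadratic mean at $\theta^*$ with score $\dot l$. For some nonnegative $A_1\in L^1(\mu)$ and $A_2\in L^1(\nu)$, the map $\theta\mapsto\log p(\mathbf x,\mathbf y;\theta)+\{A_1(\mathbf x)+A_2(\mathbf y)\}\|\theta\|^2$ is convex.
- **(A3)** On $\Theta\times\Lambda$, the equality $\bar P_{\theta,\lambda}=\bar P$ holds only at $(\theta^*,\lambda_*)$. The derivative of $(\theta,\lambda)\mapsto\bar P_{\theta,\lambda}$ in total variation is injective there.

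Model (1) always satisfies (A2), and it satisfies (A1) and (A3) when $\beta^*\ne0$. For (A3), finite Gaussian mixtures are identifiable, and $\kappa$ is not a rational function. Poisson regression with Gaussian design and $\beta^*\neq0$ is covered as well. There (A3) can be read off from the conditional mean $\lambda e^{\beta_0+\mathbf x^\top\beta}+(1-\lambda)e^{\beta_0+\|\beta\|^2/2}$. We do not assume $\kappa\in L^2(P_0)$ or a spectral gap.

## 3 Theoretical Insights

All statements in this section refer to the law $\mathbb Q$.

**Fixed concentration parameter.** The first result describes the estimator of [1] over the whole range of $\gamma$.

**Theorem 1.** *Consider model (1), and let $\lambda_n\to\lambda\in[0,\infty]$.*

*(a) If $\lambda=\lambda_*$, every approximate maximizer converges in probability to $\theta^*$.*

*(b) Let $\lambda>0$, and fix $\sigma_*$ and $\varepsilon>0$. There is $b_0>0$ such that for $0<\|\beta^*\|\le b_0$, every approximate maximizer satisfies, with high probability,*
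$$\Big\|\widehat\beta-\frac{\lambda_*}{\lambda\wedge1}\,\beta^*\Big\|\le\varepsilon\|\beta^*\|.$$

*(c) If $\lambda=\infty$, then for every $\theta^*$, every approximate maximizer satisfies $\widehat\beta\to\lambda_*\beta^*$ in probability.*

*(d) If $\lambda=0$ and $\tau:=(\|\beta^*\|^2+\sigma_*^2)^{1/2}\le\sigma_+$, then $(0,\tau)$ is an approximate maximizer.*

*Consequently, for an arbitrary sequence $\gamma_n\ge0$, all approximate maximizers are consistent at all interior $\theta^*$ if and only if*
$$\gamma_n=\log(n-k)+o(1).\tag{3}$$

The order $\log n$ therefore does not determine a usable value of $\gamma$, because the additive constant matters. For $\gamma=(1+\delta)\log n$, the estimator has the limit of naive least squares. For $\gamma=(1-\delta)\log n$, the normalized objective cannot rule out $\beta=0$. For $\gamma=\log n$ and $k/n=0.4$, the values in the data augmentation example of [1], a weak slope is shrunk to about 60% of its size. This is compatible with the good results in the simulations of [1], which use a strong signal.

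**Re-pairing from the posterior.** The E-step and the data augmentation scheme of [1] both draw permutations from the posterior. Condition (3) governs these draws in general models and at every signal strength, even when $\theta^*$ is known.

**Theorem 2.** *Assume (A1) and $\liminf\lambda_n>0$. Draw $\pi$ from the posterior $p(\pi|\mathcal D,\theta^*)$ under the Hamming prior with parameter $\gamma_n$. Then $n^{-1}\sum_i\delta_{(\mathbf x_{\pi(i)},\mathbf y_i)}$ converges weakly to $P$ in probability if and only if (3) holds.*

**Estimated concentration parameter.** Since $k$ is rarely known, we turn to $\widehat\theta_{\rm EB}$. For bounded $f$, let $f^X=\int f\,d\nu$ and $f^Y=\int f\,d\mu$, and define
$$\Sigma(f)=\lambda_*\operatorname{Var}_Pf+\alpha\operatorname{Var}_{P_0}f+2\alpha\operatorname{Cov}_P(f^X,f^Y)+\lambda_*(Pf-P_0f)^2.\tag{4}$$
This is the limiting variance of $n^{-1/2}\sum_if(z_i)$ under $\mathbb P_{\theta^*,\lambda_*}$. The covariance term arises because the true partner of each mismatched value is elsewhere in the file.

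Write $\vartheta=(\theta,\log\lambda)$, and label its last coordinate by $\gamma$. The information matrix $I$ is given by
$$h^\top Ih=\sup_{f\text{ bounded},\ \Sigma(f)>0}\frac{(h^\top\nabla_\vartheta\bar P_\vartheta f)^2}{\Sigma(f)},\tag{5}$$
with the gradient taken at $(\theta^*,\log\lambda_*)$. The proof shows that the right side is a quadratic form.

An estimator $\widetilde\theta$ is *regular* if $\sqrt n(\widetilde\theta-\theta^*-h/\sqrt n)$ has the same limit law under $\mathbb Q_{\theta^*+h/\sqrt n,\,k'}$ for all $h$ and all sequences $k'=k+O(\sqrt n)$.

**Theorem 3.** *Assume (A1)–(A3). Then $I$ is positive definite. Let $V$ be the $\theta$-block of $I^{-1}$.*

*(a) The estimator $\widehat\theta_{\rm EB}$ is regular, and $\sqrt n(\widehat\theta_{\rm EB}-\theta^*)\Rightarrow N(0,V)$.*

*(b) The limit law of every regular estimator is the convolution of $N(0,V)$ with some probability law.*

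*(c) Let $\gamma_n=\log(n-k)+\delta/\sqrt n$ with $\delta\in\mathbb R$, and put $w=I_{\theta\theta}^{-1}I_{\theta\gamma}$. The maximizer $\widehat\theta$ of $L(\cdot,\lambda_n)$ satisfies*
$$\sqrt n(\widehat\theta-\theta^*)\Rightarrow N\big(-\delta w,\ I_{\theta\theta}^{-1}-ww^\top/\lambda_*\big).$$

By (c), when $w\neq0$, even a tuning error of order $n^{-1/2}$ causes a bias comparable to the standard error. By (a) and (b), estimating $\gamma$ removes the tuning problem at the smallest cost possible for a regular estimator.

**Comparison with the pseudo-likelihood.** The estimator of [2] maximizes the likelihood of an i.i.d. sample from $\bar P_\vartheta$. Let $\psi$ be the score of that family and $J=\bar P\psi\psi^\top$. Its sandwich covariance is $J^{-1}\Sigma(\psi)J^{-1}$. Here (4), extended to square-integrable vector functions, accounts for the dependence between records.

**Proposition 1.** *In model (1), let $v_{\rm EB}$ and $v_{\rm PL}$ be the asymptotic variances for estimating $\|\beta^*\|$ that result from $V$ and from the sandwich covariance. For each $\alpha\in(0,1)$, as $\mathsf{SNR}=\|\beta^*\|^2/\sigma_*^2\to\infty$,*
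$$\frac{v_{\rm EB}}{\sigma_*^2}\to1,\qquad \frac{v_{\rm PL}}{\sigma_*^2}\to\frac1{1-\alpha}.$$

Least squares on correctly paired data has variance $\sigma_*^2$. At high $\mathsf{SNR}$ the pseudo-likelihood in effect discards the mismatched records. The integrated likelihood also uses the fact that their responses are nearly a rearrangement of their fitted values.

## 4 Conclusion

With a constant mismatch rate, the Hamming prior acts as a sharp statement about the number of correct pairs, namely $e^\gamma$. An error in that number causes a bias that persists as $n$ grows. Estimating it along with $\theta$ gives an efficient procedure.

Two questions remain open. For finite positive $\lambda\ne\lambda_*$, we prove that the re-paired sample has the wrong law at every signal strength, but we prove inconsistency of $\widehat\beta$ only for weak signals. Also, our results concern maximizers of the likelihood, and they do not bound the Monte Carlo effort needed to find them.

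## A Auxiliary lemmas

In the appendix we drop boldface and write $\bar T_n=n^{-1}\sum_iT(z_i)$.

**Lemma 1.** *For a bounded vector function $T$, uniformly in $\theta\in\Theta$, $\lambda\ge0$ and $\delta>0$,*
$$\mathbb P_{\theta,\lambda}\big(\|\bar T_n-\bar P_{\theta,\lambda\wedge1}T\|\ge\delta\big)\le Ce^{-cn\delta^2}.$$
*In model (1) this also holds for $T=(xy,y^2)$ and $\delta\le1$, with constants depending only on $\Theta$.*

*Proof.* The probabilities $p_f$ of $\{|F|=f\}$ satisfy $p_{f+1}/p_f=\lambda n/(f+1)$ for $f<n$. Moving $j$ further steps away from the mode $\lfloor\lambda n\rfloor\wedge n$ therefore multiplies them by at most $e^{-j(j-1)/(2n)}$. Also, $\pi$ has at least $j$ fixed points in $S$ with probability at most $1/j!$. Hence $\mathrm{fix}(\pi)/n$ deviates from $\lambda\wedge1$ by $\delta$ with probability at most $Ce^{-cn\delta^2}$.

Given $\pi$, the mean of $\bar T_n$ is $\bar P_{\theta,\mathrm{fix}(\pi)/n}T$. A proper three-coloring of the cycles splits the records into three groups, each consisting of independent variables. Apply Bernstein's inequality to each group. ∎

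Partition $\Theta$, or $\Theta\times\log\Lambda$, into boxes with side lengths between $n^{-1/2}/2$ and $n^{-1/2}$. We call these *cells*.

**Lemma 2.** *Under (A2), the following hold with high probability. For every $\lambda$, the function $\log L(\theta,\lambda)+Cn\|\theta\|^2$ is convex in $\theta$. On $\Theta\times\log\Lambda$, the function $\log L+Cn\|\vartheta\|^2$ is convex up to a uniform $o(1)$ term. In either case, the maximum of $\log L$ on a cell exceeds its maximum over the vertices by at most a constant.*

*Proof.* The sum $\sum_i\{A_1(x_{\pi(i)})+A_2(y_i)\}$ does not depend on $\pi$, and it is at most $Cn$ with high probability. Sums of log-convex functions are log-convex. The denominator in (2) is $n!\,e^{\lambda n}(1-o(1))$ uniformly on $\Lambda$. This proves the convexity claims. For the last claim, center the quadratic at a point of the cell and use that a convex function is maximized at a vertex. ∎

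For arbitrary data and $\lambda>0$, the posterior of $(F,\pi)$ at $(\theta^*,\lambda)$ has weights $(\lambda n)^{|F|}\prod_i\kappa(u_i)$. For a function $\Phi(F,\pi)$, an index $i\in S$ and $j\ne i$, put
$$\Phi^{ij}=\Phi\big(F\setminus\{j\},\,\pi\circ(i\,j)\big).$$
Write $z=(x,y)$ and $u=(x',y')$. Let $h(z,u)$, $a(z)$ and $\chi(u)$ be bounded and compactly supported, and suppose that $h$ changes sign when $x$ and $x'$ are exchanged. Define
$$H(z,u)=\frac{h(z,u)}{\kappa(z)\kappa(u)},\qquad B(z,u)=a(z)\chi(u)\frac{\kappa(x,y')\kappa(x',y)}{\kappa(z)\kappa(u)}.$$
Both are bounded under (A1). Set
$$Z_1=\sum_{i\ne j\in S}H(u_i,u_j),\qquad Z_2=\sum_{j:\pi(j)\neq j}a(z_j)\chi(x_{\pi(j)},y_{\pi^{-1}(j)})-\frac1{\lambda n}\sum_{j\in F,\,i\in S}B(z_j,u_i).$$

**Lemma 3.** *Under the posterior,*
$$\mathbf E[Z_1\Phi\mid\mathcal D]=-\frac12\mathbf E\Big[\sum_{i\ne j\in S}H(u_i,u_j)(\Phi^{ij}-\Phi)\,\Big|\,\mathcal D\Big],\tag{6}$$
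$$\mathbf E[Z_2\Phi\mid\mathcal D]=\frac1{\lambda n}\mathbf E\Big[\sum_{j\in F,\,i\in S}B(z_j,u_i)(\Phi^{ij}-\Phi)\,\Big|\,\mathcal D\Big].\tag{7}$$

*Proof.* For $i,j\in S$, the involution $\pi\mapsto\pi\circ(i\,j)$ reverses the sign of the posterior weight times $H(u_i,u_j)$. This gives (6).

For $i\in S$ and $j\in F$, the map $(F,\pi,i,j)\mapsto(F\setminus\{j\},\pi\circ(i\,j),j)$ is a bijection onto the triples $(F',\pi',j)$ with $\pi'(j)\ne j$. It satisfies $(x_{\pi'(j)},y_{\pi'^{-1}(j)})=u_i$, and it multiplies the weight by
$$\frac{\kappa(x_j,y_i)\,\kappa(x_{\pi(i)},y_j)}{\lambda n\,\kappa(z_j)\,\kappa(u_i)}.$$
So the first sum in $Z_2$, multiplied by $\Phi$, has the same expectation as $(\lambda n)^{-1}\sum B(z_j,u_i)\Phi^{ij}$. This gives (7). ∎

Below, $\chi\uparrow1$ denotes an increasing sequence of continuous, compactly supported functions with values in $[0,1]$ that eventually equal one on each compact set.

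## B Proof of Theorem 1

Let $\rho=\|\beta^*\|/\tau$ and $\lambda'=\lambda\wedge1$. Let $L_0$ and $\bar L$ be the densities of $P_0^{\otimes n}$ and $\bar P^{\otimes n}$ at the data.

Let $R_N$ be the likelihood ratio of a uniformly shuffled sample of size $N$ against $P_0^{\otimes N}$. By Mehler's formula, the singular values of $\kappa$ are $\rho^j$, $j\ge0$. The second moment formula of [6] (also [7, Theorem 1]) then gives
$$\mathbf E_{P_0^{\otimes N}}R_N^2\le\prod_{j\ge1}(1-\rho^{2j})^{-1}<\infty.\tag{8}$$

The law $\mathbb Q$ arises from (2), given $|F|=n-k$, by conditioning $\pi|_S$ to have no fixed point. That event has probability at least $1/3$. A Binomial$(n,\alpha)$ variable equals $k$ with probability $e^{-o(n)}$. Applying Cauchy–Schwarz and (8) given $F$, and then averaging over $F$, we obtain for every event $A$
$$\mathbb Q(A)\le e^{o(n)}\,\bar P^{\otimes n}(A)^{1/2}.\tag{9}$$

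**An upper bound.** For $\delta\in(0,1]$ let
$$\Theta_\delta=\big\{\theta\in\Theta:\ \|(\lambda'\beta-\lambda_*\beta^*,\ \|\beta\|^2+\sigma^2-\tau^2)\|\ge\delta\big\}.$$
We claim that, with $c_1>0$ depending only on $\Theta$, with high probability
$$\sup_{\theta\in\Theta_\delta}L(\theta,\lambda_n)\le e^{-c_1n\delta^2}\bar L.\tag{10}$$

Take $T=(xy,y^2)$. The event $E=\{\|\bar T_n-\bar PT\|\le\delta/4\}$ has high $\mathbb Q$-probability. For large $n$, each vertex $\theta$ of a cell meeting $\Theta_\delta$ satisfies $\|\bar P_{\theta,\lambda_n\wedge1}T-\bar PT\|\ge3\delta/4$. For $c_1$ small enough, Lemma 1 yields
$$\bar P^{\otimes n}\big(E,\ L(\theta,\lambda_n)\ge e^{-2c_1n\delta^2}\bar L\big)\le e^{2c_1n\delta^2}\,\mathbb P_{\theta,\lambda_n}(E)\le Ce^{-c_1n\delta^2}.$$
There are polynomially many vertices, so (9) and Lemma 2 prove (10).

**Part (a).** If $\lambda_n\to\lambda_*$, the prior gives $\{\mathrm{fix}(\pi)=n-k\}$ probability $e^{-o(n)}$. Hence
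$$\mathbb Q\le e^{o(n)}\,\mathbb P_{\theta^*,\lambda_n}.\tag{11}$$
For each $\varepsilon>0$, the event $\{L(\theta^*,\lambda_n)\le e^{-\varepsilon n}\bar L\}$ therefore has $\mathbb Q$-probability at most $e^{-\varepsilon n+o(n)}$. By (10), approximate maximizers avoid each $\Theta_\delta$ with high probability. This is consistency.

**Part (b).** Put $\rho'=\lambda_*\rho/\lambda'$ and $\eta=\rho'/(1-\rho'^2)$, and consider
$$\theta'=\big(\lambda_*\beta^*/\lambda',\ \tau\sqrt{1-\rho'^2}\big),$$
which lies in $\Theta$ for small $\rho$. We bound the likelihood at $\theta'$ from below. Terms $o(\rho^2)$ refer to $\rho\to0$ after $n\to\infty$.

With $\xi_i=x_i^\top\beta^*/\|\beta^*\|$ and $\zeta_i=y_i/\tau$, the Gaussian densities give
$$\frac1n\log\frac{L(\theta',\lambda_n)}{L_0}=-\frac{\rho'^2}2+\frac1n\log\mathbf E_{\pi\sim p}\exp\Big(\eta\sum_i\zeta_i\xi_{\pi(i)}\Big)+o(\rho^2)+o_P(1).\tag{12}$$

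We use the following inequality. For a uniform permutation of $N$ elements, a real matrix $(c_{ij})$ and a doubly stochastic matrix $G$,
$$\log\mathbf E\,e^{\sum_ic_{i\pi(i)}}\ge\sum_{i,j}G_{ij}\{c_{ij}-\log(NG_{ij})\}.\tag{13}$$
To see this, scale $e^{c_{ij}}=a_ib_jA_{ij}$ with $A$ doubly stochastic, as in [15]. The Egorychev–Falikman bound $\operatorname{per}A\ge N!/N^N$ [14] shows that the left side is at least $\sum_i\log(a_ib_i)-N\log N$. The right side equals this quantity minus $\sum G_{ij}\log(G_{ij}/A_{ij})\ge0$.

Fix $K>0$. Let $\phi(t)=t\,\mathbb I(|t|\le K)$ and $v=\mathbf E\phi(\xi_1)^2=\mathbf E\xi_1\phi(\xi_1)$. Consider a new law for $F$, under which each index $i$ is included independently with probability
$$\lambda'+\lambda'(1-\lambda')\,\eta\,\phi(\xi_i)\phi(\zeta_i).$$
Apply the Gibbs variational inequality in $F$ to the expectation in (12). The empirical law of $(\xi_i,\zeta_i)$ converges together with its second moments. Its limit is centrally symmetric, has cross moment $\lambda_*\rho$, and tends to $N(0,I_2)$ as $\rho\to0$. After division by $n$, and up to $o(\rho^2)$, there are three contributions.

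1. The sum $\eta\sum_{i\in F}\xi_i\zeta_i$ contributes $\eta\lambda'\lambda_*\rho+\lambda'(1-\lambda')\eta^2v^2$.

2. The relative entropy with respect to the prior costs at most $\frac12\lambda'(1-\lambda')\eta^2v^2$. Indeed, a set of size $f$ has prior probability at least $p_f\lambda'^f(1-\lambda')^{n-f}$, and $\log p_{|F|}$ has mean $o(n)$ under the new law. The remaining term is a sum of Bernoulli divergences.

3. The uniform permutation of $S$ contributes at least $\frac12(1-\lambda')\eta^2v^2$. For this, use (13) with $N=|S|$ and $NG_{ij}=1+\eta\widetilde\phi(\zeta_i)\widetilde\phi(\xi_j)$, where the tilde denotes centering over $S$. The means of $\xi$ and $\zeta$ over $S$ tend to zero by symmetry. To leading order, the linear term in (13) is thus $N\eta^2v^2$ and the logarithmic term is $-N\eta^2v^2/2$.

When $\lambda'=1$, we have $F=[n]$, and only the first contribution is present. Substituting into (12) and using $\lambda'\rho'=\lambda_*\rho$, we get
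$$\frac1n\log\frac{L(\theta',\lambda_n)}{L_0}\ge\frac{\lambda_*^2\rho^2}2-\frac{(1-v^2)\rho'^2}2-o(\rho^2)-o_P(1).$$

On the other hand, $P_0(\kappa-1)^2=\rho^2/(1-\rho^2)$ and $P_0|\kappa-1|^3=O(\rho^3)$. It follows that
$$\frac1n\log\frac{\bar L}{L_0}\to\mathrm{KL}(\bar P\|P_0)=\frac{\lambda_*^2\rho^2}2+o(\rho^2).$$

Take $\delta=\lambda'\varepsilon\|\beta^*\|$, so that $\delta/\rho'$ is bounded below. Choose $K$ to make $v$ close to one, and then take $\rho$ small. We obtain $L(\theta',\lambda_n)\ge e^{-c_1n\delta^2/2}\bar L$ with high probability. By (10), approximate maximizers avoid $\Theta_\delta$, which proves (b).

**Parts (c) and (d).** We have
$$\log L(\theta|\pi)-\log L(\theta|\pi')=\sigma^{-2}\beta^\top\sum_iy_i(x_{\pi(i)}-x_{\pi'(i)}).$$
By Cauchy–Schwarz and integrability of $\|x\|^2$, with high probability this is at most $\omega(\varepsilon)n$ in absolute value for all $\theta$ and all $\pi,\pi'$ with $d_{\mathsf H}(\pi,\pi')\le\varepsilon n$. Here $\omega(1)<\infty$ and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

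If $\lambda_n\to\infty$, the prior probability of $\{|S|>\varepsilon n\}$ decays faster than any exponential. Thus $\log L(\theta,\lambda_n)=\log L(\theta|\mathsf{id})+o_P(n)$ uniformly in $\theta$. Up to a constant, $n^{-1}\log L(\theta|\mathsf{id})$ converges uniformly to
$$-\log\sigma-\frac{\tau^2-\lambda_*^2\|\beta^*\|^2+\|\beta-\lambda_*\beta^*\|^2}{2\sigma^2}.$$
This proves (c).

If $\lambda_n\to0$, the prior probability of $\{|F|>\varepsilon n\}$ decays faster than any exponential. Inserting the elements of $F$ into $\pi|_S$ by the Chinese restaurant construction gives a uniform permutation within distance $2|F|$ of $\pi$. Hence $L(\theta,\lambda_n)\le e^{o_P(n)}L(\theta,0)$ uniformly.

The event $\{L(\theta,0)\ge e^{\varepsilon n}L_0\}$ depends only on the two unordered samples, and its $P_0^{\otimes n}$-probability is at most $e^{-\varepsilon n}$. By (8), its $\mathbb Q$-probability is at most $Ce^{-\varepsilon n/2}$. Lemma 2 now gives $\sup_\theta L(\theta,\lambda_n)\le e^{o_P(n)}L_0$. Since $L_0=L((0,\tau),\lambda_n)$, this proves (d).

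Finally, (3) is equivalent to $\lambda_n\to\lambda_*$. If it fails, some subsequence has a limit $\lambda\neq\lambda_*$, and then $\lambda\wedge1\ne\lambda_*$. Part (b) or (d) gives inconsistency for small $\beta^*\ne0$. ∎

## C Proof of Theorem 2

Under $\mathbb P_{\theta^*,\lambda_n}$, the pairs formed by a posterior draw are i.i.d. from $P$. A fixed deviation of the average of a bounded function therefore has exponentially small probability. Inequality (11) holds in any model, so (3) is sufficient.

For necessity, suppose that the re-paired sample converges to $P$, and pass to a subsequence with $\lambda_n\to\lambda\in(0,\infty]$. Draw $(F,\pi)$ from the posterior and put
$$t_n=\frac1n\sum_{i\in F}\delta_{z_i},\qquad r_n=\frac1n\sum_{i\in S}\delta_{z_i},\qquad q_n=\frac1n\sum_{i\in S}\delta_{u_i}.$$
Then $t_n+r_n\to\bar P$ and $t_n+q_n\to P$, and $r_n$ and $q_n$ have the same marginals. Along a further subsequence, the triple converges in law to random measures $(t,r,q)$ with the corresponding properties. We identify them with their $P_0$-densities. Let $m$ be the common mass of $r$ and $q$. Since $\bar P\ne P$, we have $m>0$.

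Apply (6) with $\Phi=Z_1/n^2$ and (7) with $\Phi=Z_2/n$. Each move changes these functions by $O(1/n)$, so both tend to zero in $L^2$. We pass to the limit along countable dense families of continuous test functions.

From $Z_1/n^2\to0$, the function $w=q/\kappa\in[0,1]$ satisfies
$$w(x,y)\,w(x',y')=w(x',y)\,w(x,y')\quad\text{a.e.}$$
Integrating over $(x',y')$ shows that $w=U_1(x)U_2(y)$ with bounded nonnegative factors. Define the strictly positive functions
$$V_1(x)=\int\kappa(x,y')U_2(y')\,d\nu(y'),\qquad V_2(y)=\int\kappa(x',y)U_1(x')\,d\mu(x').$$

Next use $Z_2/n\to0$. Each fixed point of $\pi$ lies in $S$ with probability $1/(1+\lambda_nn)$, so these points are negligible. By tightness of the two samples, the error from replacing $\chi$ by one in the first sum of $Z_2/n$ vanishes as $\chi\uparrow1$. If $\lambda=\infty$, we conclude that $r=0$, a contradiction. Otherwise
$$\lambda r=\frac t\kappa\,V_1V_2=(1-U_1U_2)V_1V_2.\tag{14}$$

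The marginals of $q$, and hence of $r$, are $U_1V_1$ and $U_2V_2$. Integrating (14) over $y$ gives
$$(\lambda+m)\,U_1V_1=V_1\int V_2\,d\nu .$$
So $U_1$ is constant, and likewise $U_2$. It follows that $U_1U_2=V_1V_2=m$. By (14), $r$ is constant, so $r=m$ and $\lambda=1-m$. Therefore
$$\bar P=t+r=\lambda P+(1-\lambda)P_0 .$$
Since $P\ne P_0$, this forces $\lambda=\lambda_*$. ∎

## D Proof of Theorem 3

Put $\lambda_n^*=1-k/n$ and $\vartheta_n=(\theta^*,\log\lambda_n^*)$. In D.1–D.4 we work under $\mathbb P=\mathbb P_{\vartheta_n}$, where $(F,\pi)$ has law (2) and the $u_i$ are i.i.d. from $P$. In D.5 we return to $\mathbb Q$.

### D.1 Linear statistics

For $g=(g_0,g_1,g_2)\in L^2(P)\times L^2(P)\times L^2(P_0)$, define
$$W_n(g)=\frac1{\sqrt n}\Big\{\sum_{i\in F}g_0(z_i)+\sum_{i\in S}g_1(u_i)+\sum_{i:\pi(i)\ne i}g_2(z_i)-(n-k)Pg_0-k(Pg_1+P_0g_2)\Big\}.$$
For bounded $g$ we let the third sum run over $S$, which changes $W_n(g)$ by $o(1)$ in $L^2$.

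Let $g_2=P_0g_2+g_2^++g_2^\circ$ be the Hoeffding decomposition under $P_0$, with $g_2^+$ additive and $g_2^\circ$ degenerate. Along each cycle, $\sum g_2^+(z_i)=\sum g_2^+(u_i)$. The expected number of cycles of $\pi|_S$ of length at most two is bounded. Conditioning on $(F,\pi)$ therefore shows that $\mathbf EW_n(g)^2$ tends to
$$\|g\|^2:=\lambda_*\operatorname{Var}_Pg_0+\alpha\operatorname{Var}_P(g_1+g_2^+)+\alpha P_0(g_2^\circ)^2+\lambda_*(Pg_0-Pg_1-P_0g_2)^2.\tag{15}$$
The last term comes from the Poisson fluctuations of $|F|$.

Moreover, $W_n(g)\Rightarrow N(0,\|g\|^2)$. For bounded $g$, apply the central limit theorem for dependency graphs of bounded degree given $(F,\pi)$, together with that for $|F|$. General $g$ follow by $L^2$ approximation.

The four components in (15) can be prescribed freely. Modulo elements of norm zero, the triples thus form a Hilbert space. Let $\mathcal O$ be the closure of $\{(f,0,f):f\text{ bounded}\}$. For these triples, $W_n$ is a function of $\mathcal D$ alone, and $\|(f,0,f)\|^2=\Sigma(f)$.

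### D.2 A central limit theorem under the posterior

**Lemma 4.** *If $v\perp\mathcal O$, then $\mathbf E[e^{\mathrm itW_n(v)}\mid\mathcal D]\to e^{-t^2\|v\|^2/2}$ in probability for every $t\in\mathbb R$.*

*Proof.* Let $\mathcal N$ be the set of $v$ such that, for all $g$,
$$\mathbf E\big[\{W_n(v)-\mathrm i\langle v,g\rangle\}e^{\mathrm iW_n(g)}\,\big|\,\mathcal D\big]\to0\quad\text{in }L^1.\tag{16}$$
By (15), $\mathcal N$ is a closed subspace, and it suffices to check (16) for bounded $g$.

The constant in (16) is identified automatically. Suppose that, with a constant $c$ in place of $\langle v,g\rangle$, the $L^1$ norm has limit superior at most $\varepsilon$. Taking expectations and using D.1 gives
$$|c-\langle v,g\rangle|\le\varepsilon\, e^{\|g\|^2/2}.\tag{17}$$

If $v\in\mathcal N$, then (16) with $g=tv$ shows that the conditional characteristic function $\varphi_n$ of $W_n(v)$ satisfies $\varphi_n'(t)+t\|v\|^2\varphi_n(t)\to0$ in $L^1$. These $L^1$ norms are bounded on compact $t$-intervals, so integration gives the assertion for $v$. It remains to prove $\mathcal N^\perp\subset\mathcal O$.

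Let $\Phi=e^{\mathrm iW_n(g)}$ with $g$ bounded. If a move changes $W_n(g)$ by $D_{ij}/\sqrt n$, then $\Phi^{ij}-\Phi=\mathrm i\Phi D_{ij}/\sqrt n+O(1/n)$.

*Exchanges.* Take bounded, compactly supported functions $\phi,\phi_0,\psi,\psi_0$ with $\mu\phi=\nu\psi=0$ and $\mu\phi_0=\nu\psi_0=1$. Put
$$h=\{\phi(x)\phi_0(x')-\phi(x')\phi_0(x)\}\,\psi(y)\psi_0(y').$$
The Hoeffding projection of $Z_1$ gives
$$n^{-3/2}Z_1=\alpha W_n(0,\phi\psi/\kappa,0)+o_{L^1}(1).$$
For this move, $D_{ij}$ is a bounded function of $(u_i,u_j)$, so $n^{-2}\sum H(u_i,u_j)D_{ij}$ converges in $L^1$ to a constant. By (6) and (17), $(0,\phi\psi/\kappa,0)\in\mathcal N$.

A function $f\in L^2(P)$ is orthogonal to all $\phi\psi/\kappa$ exactly when it is additive on every product of compact sets. Equivalently, it lies in
$$\mathcal A=\{f\in L^2(P):\ f=f_1(x)+f_2(y)\text{ for measurable }f_1,f_2\}.$$
Thus $\mathcal A$ is closed, and
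$$(0,f,0)\in\mathcal N\qquad\text{for all }f\perp\mathcal A.\tag{18}$$
Bounded additive functions are dense in $\mathcal A$, because clipping both $f_1$ and $f_2$ to $[-K,K]$ does not increase $|f_1+f_2|$.

*Insertions.* Let $M$ be the law of $(z,u)$ when $(x,y')$ and $(x',y)$ are independent with law $P$. Given $\pi$, this is the law of $(z_j,(x_{\pi(j)},y_{\pi^{-1}(j)}))$ whenever $\pi(j)\ne j$. Define
$$B_0(z)=\int B\,dP(u),\qquad B_1(u)=\int B\,dP(z),\qquad m=\int a\chi\,dM=PB_0=PB_1.$$

The first sum in $Z_2$ equals $|S|m+\sum_{j\in S}\{a(z_j)-P_0a\}$, minus the centered sum of the terms $a(1-\chi)$, up to $O_{L^1}(1)$. Given $\pi$, each term of the centered sum depends on at most two others. Its $L^2$ norm is therefore at most $\varepsilon_\chi\sqrt n$, where $\varepsilon_\chi\to0$ as $\chi\uparrow1$.

By Hoeffding projection, the second term in $Z_2$ is
$$\frac{|S|}{n-k}\sum_{j\in F}B_0(z_j)+\frac{|F|}{n-k}\sum_{i\in S}\{B_1(u_i)-m\}+O_{L^1}(1).$$
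Consequently,
$$\limsup_n\mathbf E\big|n^{-1/2}Z_2-W_n(v_\chi)\big|\le\varepsilon_\chi,\qquad v_\chi=\Big(-\frac\alpha{\lambda_*}B_0,\ m-B_1,\ a-P_0a\Big).$$

For this move, $D_{ij}=D(z_j,u_i)$ with
$$D(z,u)=g_2(z)-g_0(z)+g_1(x,y')+g_1(x',y)-g_1(u).$$
By (7) and the law of large numbers, (16) holds for $v_\chi$ up to an error $\varepsilon_\chi$, with the constant $\alpha\int a\chi D\,dM$. By (17), it holds with the constant $\langle v_\chi,g\rangle$ up to an error $\varepsilon_\chi(1+e^{\|g\|^2/2})$. By (18), the same is true of $\widetilde v_\chi$, obtained by replacing $B_1$ with its projection onto $\mathcal A$.

We show that $\widetilde v_\chi$ converges as $\chi\uparrow1$. First, $B_0\to a/\kappa$ boundedly. Second, for $f\in\mathcal A$,
$$P(B_1f)=\int a(z)\chi(u)\{f(x,y')+f(x',y)-f(z)\}\,dM.$$
Since $\kappa$ is bounded below on the support of $a$, changing $\chi$ to $\chi'$ changes this by at most $C_a\|\chi-\chi'\|_{L^2(M)}\|f\|_{L^2(P)}$. The projections of $B_1$ are therefore Cauchy. So $\widetilde v_\chi$ has a limit $v_a$, and $v_a\in\mathcal N$.

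If $g_1$ is additive, then $\langle\widetilde v_\chi,g\rangle=\langle v_\chi,g\rangle$ and $D=(g_1+g_2-g_0)(z)$. By (17),
$$\langle v_a,g\rangle=\alpha\int a\,(g_1+g_2-g_0)\,dP_0 .\tag{19}$$
By density, this holds for all triples with $g_1\in\mathcal A$.

Now let $g\perp\mathcal N$. Then (18) gives $g_1\in\mathcal A$, and (19) gives $g_0=g_1+g_2$. Hence
$$g=(g_1,g_1,0)+(g_2,0,g_2),\qquad g_2\in L^2(P)\cap L^2(P_0).$$
The second summand is in $\mathcal O$ by truncation. For bounded additive $f$, the triples $(f,f,0)$ and $(f,0,f)$ differ by an element of norm zero, so the first summand is in $\mathcal O$ too. ∎

### D.3 Local asymptotic normality

We condition the complete-data likelihood ratio on $\mathcal D$, in the manner of Le Cam and Yang [16]. Let $s$ be the vector of triples $(\dot l_j,\dot l_j,0)$, followed by $s_\gamma=(1,0,0)$. Fix $h$ and put $g=h^\top s$. By (A2) and (2), the likelihood ratio of $(F,\pi,\mathcal D)$ at $\vartheta_n+h/\sqrt n$ against $\vartheta_n$ is
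$$\mathcal L_n=\exp\{W_n(g)-\|g\|^2/2+o_P(1)\}.$$
These variables and their limit in law have mean one, so they are uniformly integrable.

Let $s^{\mathcal O}$ be the componentwise projection of $s$ onto $\mathcal O$. A diagonal argument gives $\mathcal D$-measurable vectors $\Delta_n=W_n(s^{\mathcal O})+o_P(1)$. From (15),
$$\langle s,(f,0,f)\rangle=\nabla_\vartheta\bar P_\vartheta f.$$
Hence the Gram matrix of $s^{\mathcal O}$ is the matrix $I$ in (5). It is positive definite by (A3).

Write $g=h^\top s^{\mathcal O}+v$. By Lemma 4, for each $K$,
$$\mathbf E[\mathcal L_n\wedge K\mid\mathcal D]=\int\big(e^{h^\top\Delta_n+t-\|g\|^2/2}\wedge K\big)\,N(0,\|v\|^2)(dt)+o_P(1).$$
Letting $K\to\infty$ and using uniform integrability, we obtain
$$\log\frac{L(\vartheta_n+h/\sqrt n)}{L(\vartheta_n)}=h^\top\Delta_n-\tfrac12h^\top Ih+o_P(1),\qquad\Delta_n\Rightarrow N(0,I).\tag{20}$$

Random convex functions that converge pointwise in probability to a deterministic function converge uniformly on compact sets [17]. Subtract $h^\top\Delta_n$ from (20), add $C\|h\|^2$, and use Lemma 2. It follows that (20) is uniform on compact sets of $h$.

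### D.4 Localization of the maximizers

There is a bounded vector function $T$ such that, for large $n$,
$$\|\bar P_\vartheta T-\bar P_{\vartheta_n}T\|\ge c\|\vartheta-\vartheta_n\|\qquad\text{on }\Theta\times\log\Lambda.$$
Near the true value, this follows from the injective derivative in (A3). The expansion may be centered at $\vartheta_n$ because $\bar P_{\theta,\lambda}$ is affine in $\lambda$. Elsewhere it follows from identifiability, continuity and compactness.

By Lemma 1, the event $E_R=\{\|\bar T_n-\bar P_{\vartheta_n}T\|\le cR/(2\sqrt n)\}$ has probability at least $1-Ce^{-c'R^2}$. For a vertex $\vartheta$ at distance $t/\sqrt n$ from $\vartheta_n$, where $t\ge R$, the same lemma gives
$$\mathbb P\big(E_R,\ L(\vartheta)\ge e^{-K}L(\vartheta_n)\big)\le e^K\mathbb P_\vartheta(E_R)\le Ce^{K-c't^2}.$$
For each $K$, the sum over these vertices tends to zero as $R\to\infty$, uniformly in $n$. By Lemma 2 and (20), the maximizers in (a) and (c) lie within $O_P(n^{-1/2})$ of $\vartheta_n$. The uniform version of (20) now yields
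$$\sqrt n(\widehat\vartheta_{\rm EB}-\vartheta_n)=I^{-1}\Delta_n+o_P(1),\qquad \sqrt n(\widehat\theta-\theta^*)=I_{\theta\theta}^{-1}\Delta_{n,\theta}-\delta w+o_P(1).\tag{21}$$

### D.5 A fixed number of mismatches

Let $\mathbb P^f$ be the law of $\mathcal D$ under $\mathbb P$ given $|F|=f$.

**Lemma 5.** *Uniformly for $f/n$ in a compact subset of $(0,1)$, we have $\mathrm{TV}(\mathbb P^f,\mathbb P^{f+1})\le C/\sqrt n$.*

*Proof.* We use a decomposition similar to the blanket decomposition of [18]. By (A1), we can write $P=\varepsilon\,\mu'\otimes\nu'+(1-\varepsilon)P'$ for some $\varepsilon\in(0,1)$ and probability measures $\mu',\nu',P'$. Let $\mathcal J$ be the set of indices whose $u_i$ is drawn from the product component, and put
$$\Gamma=(\mathcal J,\ \pi|_{\mathcal J^c},\ F\setminus \mathcal J).$$
The law of $\mathcal D$ given $\Gamma$ does not depend on $f$. It therefore suffices to compare the laws of $\Gamma$.

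Put $N=|\mathcal J|$, $N_1=|\mathcal J\cap\pi(\mathcal J)|$ and $j=f-|F\setminus \mathcal J|$, all of which are determined by $\Gamma$ and $f$. There are $\binom{N_1}j(N-j)!$ pairs $(F,\pi)$ compatible with $\Gamma$, each with probability $f!/n!$. The likelihood ratio of $f+1$ against $f$ is thus
$$r=\frac{(f+1)(N_1-j)}{(j+1)(N-j)},$$
read as zero when $N_1=j$.

Given $|F|=f$, the variables $j$, $N-j$ and $N_1-j$ have means $\varepsilon f$, $\varepsilon(n-f)$ and $\varepsilon^2(n-f)+O(1)$. Their variances are $O(n)$. For the last one, note that it counts the $i\in S$ with both $i$ and $\pi^{-1}(i)$ in $\mathcal J$. At these means $r=1+O(1/n)$, and nearby $r$ is a Lipschitz function of the three counts divided by $n$. Hence $\mathbf E(1-r)_+\le C/\sqrt n$. ∎

Suppose that $\mathbb P(A_n)\to0$ for events $A_n$ determined by the data. For each $\varepsilon>0$, the window $|f-(n-k)|\le\varepsilon\sqrt n$ has prior probability bounded below. It therefore contains some $f_n$ with $\mathbb P^{f_n}(A_n)\to0$. Lemma 5 and $\mathbb Q\le3\mathbb P^{n-k}$ give $\limsup\mathbb Q(A_n)\le3C\varepsilon$. So $\mathbb Q$ is contiguous to $\mathbb P$.

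The same argument applies to any $k'=k+O(\sqrt n)$. By (A2), contiguity extends to $\mathbb Q_{\theta^*+h/\sqrt n,\,k'}$. Thus (21) holds under all these laws.

Pass to a subsequence along which $(k-k')/(\lambda_*\sqrt n)\to h_\gamma$, and let $\bar h=(h,h_\gamma)$. Under $\mathbb Q_{\theta^*+h/\sqrt n,\,k'}$, the central limit theorem of D.1 holds without the Poisson fluctuation. For bounded $f$ it gives
$$\frac1{\sqrt n}\sum_i\{f(z_i)-\bar P_{\vartheta_n}f\}\Rightarrow N\Big(\langle\bar h^\top s,(f,0,f)\rangle,\ \Sigma(f)-\frac{\langle s_\gamma,(f,0,f)\rangle^2}{\lambda_*}\Big).$$
Such statistics approximate $\Delta_n$ arbitrarily well in $\mathbb P$-probability, and by contiguity also under the present law. Therefore
$$\Delta_n\Rightarrow N\big(I\bar h,\ I-I_{\cdot\gamma}I_{\gamma\cdot}/\lambda_*\big).$$

The limiting covariance of $I^{-1}\Delta_n$ differs from $I^{-1}$ only in the $(\gamma,\gamma)$ entry. Together with (21), this proves (a). Taking $\bar h=0$ in the second expansion of (21) proves (c).

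For (b), note that $\mathbb P_{\vartheta_n+\bar h/\sqrt n}$ is a mixture of the laws $\mathbb Q_{\theta^*+h/\sqrt n,\,k'}$ with $k'=k+O_P(\sqrt n)$. A regular estimator is therefore also regular in the locally asymptotically normal family (20). Hájek's convolution theorem [19, Theorem 3.11.2] then gives $N(0,V)$ as a convolution factor of its limit law. ∎

## E Proof of Proposition 1

By rotation and scaling, take $\beta^*=e_1$ and let $\sigma_*\to0$. Multiply the scores for $\beta$ and $\sigma$ by $\sigma_*$. Write $\epsilon=(y-x_1)/\sigma_*$, where $x_j$ now denotes a coordinate of $x$. The complete-data scores become
$$(x_j\epsilon,\,x_j\epsilon,\,0)\quad(j\le d),\qquad(\epsilon^2-1,\,\epsilon^2-1,\,0),\qquad(1,0,0).$$
Their Gram matrix is $\operatorname{diag}(1,\dots,1,2,\lambda_*)$.

Let $t=\lambda_*\kappa/(\lambda_*\kappa+\alpha)$. For fixed $(x,\epsilon)$ we have $\kappa\to\infty$, so $t\to1$. For any polynomial $G(x,\epsilon)$, dominated convergence gives
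$$P\{(1-t)^2G^2\}\to0,\qquad \alpha P_0(t^2G^2)=\lambda_*P\{t(1-t)G^2\}\to0.\tag{22}$$
Hence $(G,0,0)$ is within $o(1)$ of $(tG,0,tG)\in\mathcal O$. In addition, the function
$$\frac{y^2-x_1^2}{2\sigma_*}=x_1\epsilon+\frac{\sigma_*\epsilon^2}2$$
is additive. So $(x_1\epsilon,x_1\epsilon,0)$ is also within $o(1)$ of $\mathcal O$.

Project the scores onto the mutually orthogonal elements $(x_1\epsilon,x_1\epsilon,0)$, $(x_j\epsilon,0,0)$ for $j\ge2$, $(\epsilon^2-1,0,0)$ and $(1,0,0)$. For the rescaled information matrix, this yields
$$\operatorname{diag}(1,\lambda_*,\dots,\lambda_*,2\lambda_*,\lambda_*)-o(1)\ \preceq\ I\ \preceq\ \operatorname{diag}(1,1,\dots,1,2,\lambda_*).$$
Thus $v_{\rm EB}/\sigma_*^2=(I^{-1})_{11}\to1$.

The rescaled pseudo-likelihood scores are $tx_j\epsilon$, $t(\epsilon^2-1)$ and $(t-\lambda_*)/\alpha$, up to terms bounded by $C\sigma_*(1+y^2)$. By (22),
$$J\to\operatorname{diag}(\lambda_*,\dots,\lambda_*,2\lambda_*,\lambda_*/\alpha).$$
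The matrix $\Sigma(\psi)$ stays bounded, and its first diagonal entry tends to $\|(x_1\epsilon,0,0)\|^2=\lambda_*$. Therefore $v_{\rm PL}/\sigma_*^2\to1/\lambda_*=1/(1-\alpha)$. ∎
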